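# COMPUTING THE WORST-CASE RATE OF CONSTANT-COEFFICIENT PROJECTION ALGORITHMS FOR SYSTEMS OF GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhadid [Appl. Math. (Warsaw), 2026] repaired a convergence theorem for a system of general variational inequalities by imposing Lipschitz conditions in each variable. His theorem is a sufficient condition for one algorithm. We study all algorithms with constant coefficients and finitely many operator evaluations per step. The operators are described, in each variable, by strictly feasible convex quadratic inequalities, as for Lipschitz, strongly monotone, cocoercive and proximal maps. For rational data, we prove that the worst-case linear rate over all Hilbert spaces can be computed to any accuracy. When positive, this rate is the supremum of the growth factors of finite-dimensional self-similar orbits. Approximation cannot be replaced by exact decision: whether the rate is less than 1 is undecidable, already for smooth strongly convex minimization.

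2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 47J25, 90C25, 03D35.

*Key words and phrases*: system of variational inequalities, projection algorithm, Lipschitz continuity in each variable, worst-case rate, computability.

## 1. Introduction

Convergence theorems for variational inequalities usually fix an iteration, assume some constants for the operators, and derive a sufficient condition on these constants. They seldom tell us the true rate, or what happens when the condition fails.

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Noor and Noor [13] considered the problem of finding $(x^*,y^*)\in K\times K$ such that

$$\begin{cases}\langle \rho T_1(y^*,x^*)+x^*-g(y^*),\,g(v)-x^*\rangle\ge0,&\forall v\in H:\ g(v)\in K,\\ \langle \eta T_2(x^*,y^*)+y^*-h(x^*),\,h(v)-y^*\rangle\ge0,&\forall v\in H:\ h(v)\in K,\end{cases}\tag{1.1}$$

where $\rho,\eta>0$. Their analysis used a faulty notion of Lipschitz continuity in one variable. Benhadid [2] supplied correct hypotheses and a convergent iteration. This raises a general question: given any such iteration and the constants, can its true worst-case rate be determined?

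The available general methods give one-sided information. Performance estimation [6, 19] and Lyapunov or multiplier searches [10, 20] bound the asymptotic rate from above. Searches for cycles [8] can disprove convergence, but leave undecided regions. Exact results are known for one gradient evaluation per step. Kharitenko and Scherer [9] proved that the Zames–Falb stability test is exact when all dimensions are allowed. Pokutta and Stellato [15] characterized the asymptotic rate of Nesterov's method by an optimization problem over measures; see [14] for the heavy-ball method. Problem (1.1) involves several operators, some of two variables. Moreover, monotonicity and Lipschitz inequalities on finite data do not guarantee an interpolating operator [16].

Theorem 3.5 answers the question for constant coefficients and the classes of Definition 2.1. These cover (1.1) with strongly monotone Lipschitz data. The rate is attained by a self-similar orbit, is approached by such orbits in finite dimension, and is computable from rational data. This is a nonlinear counterpart of the Berger–Wang theorem on the joint spectral radius [3]. To our knowledge, no procedure of this generality was known. Theorem 3.9 shows that the borderline case is undecidable.

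The main new tool is an inequality comparing the rates on a class and on a slightly smaller one. It is modelled on Bernstein's bound for a polynomial outside an interval. We also use averaging over time shifts [9, 11], Datko's argument [5], finite-dimensional unitary dilation in the spirit of [7], and the simulation of machines by piecewise linear recurrences [4, 17].

## 2. Preliminaries

**DEFINITION 2.1.** Fix finitely many operator symbols $T_j$, with $p_j$ variables. Some symbols of one variable may be *marked*. To each variable attach a finite list of triples $(a,b,c)$ with $a\ge0$. Assume that each list contains a triple with $a>0$, and that for each list some real $t$ satisfies $at^2+bt+c<0$ for all its triples.

The *class* $\mathcal C(H)$ consists of all tuples $T=(T_j)$ of maps $T_j:H^{p_j}\to H$ such that $T_j(0)=0$, the marked maps are gradients, and

$$a\|\Delta T_j\|^2+b\langle\Delta T_j,\Delta x\rangle+c\|\Delta x\|^2\le0.\tag{2.1}$$

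Here one variable changes by $\Delta x$, the others are held fixed, and $(a,b,c)$ is any triple attached to that variable.

The triples $(1,0,-L^2)$, $(0,-1,\mu)$ and $(\beta,-1,0)$ express Lipschitz continuity, strong monotonicity and cocoercivity. A marked symbol with $(1,-L-\mu,\mu L)$ describes the gradients of $L$-smooth, $\mu$-strongly convex functions. A marked symbol with $(1,-1,0)$ describes the proximal maps.

Choose a rational $t$ as above for each variable $x^v$, and subtract the linear map $\sum_v t_vx^v$, called the *centre*, from the operator. This only changes the coefficients of an algorithm. We may therefore assume that the class is *centred*, that is, $c<0$ in every triple.

All operators of the class have a common Lipschitz constant $\Lambda$. That a marked $T_j$ is the gradient of $\varphi_j$, with $\varphi_j(0)=0$, is expressed by

$$|\varphi_j(y')-\varphi_j(y)-\langle T_j(y),y'-y\rangle|\le\tfrac\Lambda2\|y'-y\|^2.\tag{2.2}$$

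For $\lambda>0$, the class $\lambda\mathcal C=\{\lambda T:T\in\mathcal C\}$ is again a centred class. Linear operators act on $H^p$ componentwise.

**PROPOSITION 2.2.** *A centred class is convex and contains $0$. It is closed under dilations $T\mapsto tT(\cdot/t)$ with $t>0$, countable orthogonal direct sums, and ultraproducts. If $T\in\mathcal C(H)$ and $V:H'\to H$ is linear with $\|V\|\le1$, then $V^*TV\in\mathcal C(H')$.*

*Proof.* The left side of (2.1) is convex in $\Delta T_j$. Both (2.1) and (2.2) are preserved by dilations, direct sums and ultralimits. Since $a\ge0>c$,

$$a\|V^*\Delta T_j\|^2+b\langle V^*\Delta T_j,\Delta x\rangle+c\|\Delta x\|^2\le a\|\Delta T_j\|^2+b\langle\Delta T_j,V\Delta x\rangle+c\|V\Delta x\|^2\le0.$$

Finally, $V^*(\nabla\varphi_j)V=\nabla(\varphi_j\circ V)$. ∎

For $H=\mathbb R^d$, let $\mathcal J_j$ be the set of block matrices $(X_1,\dots,X_{p_j})$ such that

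$$a\|X_vz\|^2+b\langle X_vz,z\rangle+c\|z\|^2\le0$$

for all $z$, all $v$, and all triples of the variable $v$. This set is closed, convex and invariant under orthogonal conjugation. Enlarging $\Lambda$ if necessary, it lies in the operator-norm ball of radius $\Lambda$. It contains a ball of radius $\varepsilon_0>0$ about $0$. Both radii are independent of $d$ and are computable from rational triples.

**PROPOSITION 2.3.** *A continuous map $(\mathbb R^d)^{p_j}\to\mathbb R^d$ that is $C^1$ away from $0$ satisfies (2.1) if and only if its Jacobians lie in $\mathcal J_j$.*

*Proof.* In one direction, differentiate. In the other, average the Jacobian along a segment and use convexity. ∎

We use Tarski's theorem [18]: first-order sentences about real numbers with rational coefficients are decidable. We also need the following extension theorem [21, 1].

**PROPOSITION 2.4.** *Let $\varphi:Y\to\mathbb R$ and $N:Y\to H$, where $Y\subset H$. Then $\varphi$ extends to a function on $H$ whose gradient is nonexpansive and equals $N$ on $Y$ if and only if, for all $y,y'\in Y$,*

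$$\big|\varphi(y')-\varphi(y)-\tfrac12\langle N(y)+N(y'),y'-y\rangle\big|\le\tfrac14\big(\|y'-y\|^2-\|N(y')-N(y)\|^2\big).\tag{2.3}$$

## 3. Main result

We write algorithms in terms of the error, that is, the difference between the current state and the state at a solution.

**ALGORITHM 3.1.** Fix real matrices $A,B_i,C_i,D_{il}$ and indices $j(1),\dots,j(m)$. Given $\xi\in H^s$, compute

$$\begin{cases}y^i=C_i\xi+\sum_{l<i}D_{il}u^l,\qquad u^i=T_{j(i)}(y^i)\qquad(i=1,\dots,m),\\ F_T(\xi)=A\xi+\sum_{i=1}^mB_iu^i.\end{cases}\tag{3.1}$$

For any initial state $\xi_0$, put $\xi_{n+1}=F_T(\xi_n)$. An operator may be evaluated several times in one step.

Let $c_n(\mathcal C)$ be the supremum of $\|\xi_n\|$ over all $H$, all $T\in\mathcal C(H)$ and all $\|\xi_0\|\le1$. By dilation invariance, $c_{n+k}\le c_nc_k$. The *worst-case rate* is

$$\tau(\mathcal C)=\lim_{n\to\infty}c_n(\mathcal C)^{1/n}=\inf_{n\ge1}c_n(\mathcal C)^{1/n}.$$

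The supremum $c_n$ may be taken over $H=\mathbb R^{s+mn}$. Indeed, Proposition 2.2 lets us compress $T$ to the span of the components of $\xi_0$ and of the first $mn$ operator values. This does not change the first $n$ steps.

**Special cases**

(1) Gradient, momentum and splitting methods with constant parameters have the form (3.1), provided that, at a solution, all evaluations of the same operator have the same argument.

(2) Consider (1.1). Let $g,h$, and also $T_1,T_2$ in their first variable, be strongly monotone and Lipschitz. Let each modulus be positive and smaller than the corresponding Lipschitz constant. Let $T_1,T_2$ be Lipschitz in their second variable, with positive constants. Then $g$ and $h$ are onto, and (1.1) is equivalent to $x^*=P_K(a^*)$, $y^*=P_K(b^*)$, where

$$a^*=g(y^*)-\rho T_1(y^*,x^*),\qquad b^*=h(x^*)-\eta T_2(x^*,y^*).$$

Call a constant-coefficient method *admissible* if every solution gives a rest state with the following properties. The operators $T_1,T_2,g,h$ are evaluated there at $(y^*,x^*)$, $(x^*,y^*)$, $y^*$, $x^*$, respectively. Each projection is evaluated at $a^*$ or at $b^*$, the choice being fixed by the method. The iteration of [2] with $\alpha_n=\alpha$ is admissible, as are its sequential and inertial versions.

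**ALGORITHM 3.2** ([2]). For any $x_0,y_0$, compute

$$\begin{cases}x_{n+1}=(1-\alpha)x_n+\alpha P_K[g(y_n)-\rho T_1(y_n,x_n)],\\ y_{n+1}=(1-\alpha)y_n+\alpha P_K[h(x_n)-\eta T_2(x_n,y_n)].\end{cases}$$

Subtracting the rest values turns an admissible method into (3.1) with six operators. Four come from $T_1,T_2,g,h$. The other two are

$$\Pi_1(w)=P_K(a^*+w)-x^*,\qquad \Pi_2(w)=P_K(b^*+w)-y^*.$$

Let $\mathcal C$ be the class in which $\Pi_1,\Pi_2$ are arbitrary proximal maps fixing $0$. This relaxation loses nothing.

**PROPOSITION 3.3.** *For an admissible method, the worst $n$-step error over all instances of (1.1) with the given constants, starting from an error of norm at most $1$, equals $c_n(\mathcal C)$.*

*Proof.* Every instance gives a member of $\mathcal C$. Conversely, take a run with $T\in\mathcal C(\mathbb R^d)$. Replacing $\Pi_i$ by $(1-\varepsilon)\Pi_i+\varepsilon I$ changes the first $n$ steps arbitrarily little. We may thus assume that $\Pi_i$ is the proximal map of a finite convex function $\psi_i\ge0$ with $\psi_i(0)=0$. In $\mathbb R^d\oplus\mathbb R$ put

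$$K=\{(v,t):\ \psi_1(v)/M-1\le t\le1-\psi_2(v)/M\},$$

$$x^*=(0,-1),\qquad y^*=(0,1),\qquad a^*=(0,-1-M),\qquad b^*=(0,1+M).$$

Extend the other four operators by direct sum with their centres. Translate their arguments, and add constants to $T_1,T_2$, so that $(x^*,y^*)$ is a solution with these $a^*,b^*$.

For large $M$, projecting $a^*+(w,t')$ onto the set given by the lower constraint amounts to minimizing

$$\tfrac12\|v-w\|^2+(1-t'/M)\psi_1(v)+\psi_1(v)^2/(2M^2).$$

The minimizer tends to $\Pi_1(w)$, and the upper constraint is eventually inactive. Hence $P_K(a^*+(w,t'))-x^*\to(\Pi_1(w),0)$ as $M\to\infty$. The same argument applies at $b^*$. These maps are nonexpansive, so the first $n$ steps converge to those of the given run. ∎

**DEFINITION 3.4.** A *spiral of radius* $r>0$ consists of $T\in\mathcal C(H)$, an orthogonal operator $O$ on $H$, and a state $\xi\ne0$ such that

$$T_j(rOy)=rO\,T_j(y)\quad\text{for all }j,y,\qquad F_T(\xi)=rO\xi.$$

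The states $\xi_n=r^nO^n\xi$, $n\in\mathbb Z$, of a spiral form an orbit. Its radius is therefore at most $\tau(\mathcal C)$.

**THEOREM 3.5.** *Consider Algorithm 3.1 on a centred class $\mathcal C$. Put $\tau=\tau(\mathcal C)$, and let $\tau_0$ be the spectral radius of $A$.*

(i) *If $\kappa>1$ and $\lambda=4\kappa/(1+\kappa)^2$, then $\tau(\lambda\mathcal C)\le\tau\le\kappa^m\tau(\lambda\mathcal C)$.*

(ii) *If $\tau>0$, there is a spiral of radius $\tau$.*

(iii) *Every $r\in(\tau_0,\tau)$ with $r\ne1$ is the radius of a finite-dimensional spiral. If $\tau>0$, then $\tau$ is the supremum of the radii of finite-dimensional spirals.*

(iv) *There is a procedure which, given rational matrices, rational triples and a rational $\varepsilon>0$, returns a rational interval of length less than $\varepsilon$ containing $\tau$.*

*Proof.* **Step 1: proof of (i).** The first inequality follows from $\lambda\mathcal C\subset\mathcal C$. For the second, let $T\in\mathcal C(H)$ and $\gamma=(1+\kappa)/2$. On $\ell^2(\mathbb Z;H)$ define

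$$(Vv)_t=\tfrac12(v_t+v_{t+1}),\qquad (\widehat Tv)_t=\gamma\kappa^t\,T\big(v_t/(\gamma\kappa^t)\big),\qquad \widetilde T=\lambda V^*\widehat TV.$$

By Proposition 2.2, $\widetilde T\in\lambda\mathcal C$. The coordinate $(\widetilde Tv)_t$ depends only on $v_{t-1},v_t,v_{t+1}$. If $v_k=\kappa^ky$ at these three indices, then

$$(\widetilde Tv)_t=\lambda\gamma\,\frac{\kappa^t+\kappa^{t-1}}2\,T(y)=\kappa^tT(y).$$

Take a run $(\xi_k)$ for $T$. Start the algorithm for $\widetilde T$ from the state whose $t$th coordinate is $\kappa^t\xi_0$ for $|t|\le mn$, and zero otherwise. By induction, after $k$ evaluations every computed vector equals $\kappa^t$ times the corresponding vector of the original run, at all indices $|t|\le mn-k$. After $n$ steps, coordinate $0$ of the state is therefore $\xi_n$. Thus

$$c_n(\mathcal C)\le\frac{\kappa^{mn}}{\sqrt{1-\kappa^{-2}}}\;c_n(\lambda\mathcal C).$$

Taking $n$th roots proves (i).

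**Step 2: proof of (ii).** For $r>\tau$, let $\Gamma(r)<\infty$ be the supremum of $\sum_{k\ge0}r^{-2k}\|\xi_k\|^2$ over all runs with $\|\xi_0\|\le1$. For any run, the tails $\Sigma_k=\sum_{l\ge k}r^{-2l}\|\xi_l\|^2$ satisfy $\Sigma_k\le\Gamma(r)(\Sigma_k-\Sigma_{k+1})$. Hence $\Sigma_k\le(1-1/\Gamma(r))^k\Sigma_0$, which gives

$$\tau^2\le r^2(1-1/\Gamma(r)).$$

Consequently $\Gamma(r)\to\infty$ as $r\downarrow\tau$.

Choose a run, with operators $T$, for which $\|\xi_0\|\le1$ and $\Sigma_0\ge\Gamma(r)/2$. On $\ell^2(\mathbb Z;H)$ put

$$(T'v)_t=r^tT(r^{-t}v_t),\qquad (Uv)_t=v_{t-1},\qquad \Xi_t=\begin{cases}r^t\xi_{-t},&t\le0,\\0,&t>0.\end{cases}$$

Then $T'\in\mathcal C$, $T'(rUv)=rUT'(v)$ and $\|\Xi\|^2=\Sigma_0$. The vector $rU\Xi-F_{T'}(\Xi)$ vanishes except at $t=1$, where it equals $r\xi_0$.

Dilate so that $\|\Xi\|=1$. The defect is now at most $r\sqrt{2/\Gamma(r)}$. An ultraproduct along a sequence $r\downarrow\tau$ is a spiral of radius $\tau$.

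**Step 3: finite certificates give spirals.** Fix $r>0$ with $r\ne1$, and $\lambda'\in(0,1)$. Put $\ell(y)=\log\|y\|/\log r$ for $y\ne0$. Below we choose an integer $W\ge1$ depending only on $r,\lambda',\Lambda,\varepsilon_0$.

A *certificate* consists of integers $d,k_0\ge1$, an orthogonal matrix $O$ of size $d$, vectors $\xi\ne0$, $y^i$, $u^i$, and polynomial maps $Q_j$ with $Q_j(0)=0$. Writing $S=rO$ and $k_1=k_0+W+1$, we require:

- (a) The linear equations in (3.1) hold with $F_T(\xi)$ replaced by $S\xi$.
- (b) For each $i$, either $y^i=0$ or $|\ell(y^i)|\le k_0$.
- (c) $DQ_j\in\lambda'\mathcal J_j$ on the ball of radius $\max(r,1/r)^{k_1}$ about $0$.
- (d) $Q_{j(i)}(S^ky^i)=S^ku^i$ for $|k|\le k_1$.
- (e) If $T_j$ is marked, then $Q_j=\nabla q_j$ with $q_j(0)=0$, and $q_j(S^ky^i)=r^{2k}q_j(y^i)$ whenever $j(i)=j$ and $|k|\le k_1$.

We claim that a certificate yields a spiral of radius $r$ in $\mathbb R^d$. Fix a smooth probability density $\omega$ supported in $[-1,1]$, and set

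$$\chi(t)=\int_{t/W}^{(t+1)/W}\omega,\qquad \chi_k(y)=\chi(\ell(y)-k)\quad(k\in\mathbb Z).$$

Then $\sum_k\chi_k=1$, and $\chi_k(y)=0$ unless $|\ell(y)-k|\le W+1$. Also $\sum_k|\chi^{(i)}(t-k)|\le W^{-i}\|\omega^{(i)}\|_{L^1}$. Therefore

$$\sum_k\|\nabla\chi_k(y)\|\le\frac{C}{W\|y\|},\qquad \sum_k\|\nabla^2\chi_k(y)\|\le\frac{C}{W\|y\|^2},\tag{3.2}$$

where $C$ depends only on $r$.

Put $T_j(0)=0$. For $y\ne0$ define, in the unmarked and marked cases respectively,

$$T_j(y)=\sum_k\chi_k(y)\,S^kQ_j(S^{-k}y),\qquad T_j(y)=\nabla\Big(\sum_k\chi_k(y)\,r^{2k}q_j(S^{-k}y)\Big).$$

In every nonzero term, $S^{-k}y$ lies in the ball of (c). Hence

$$\|S^kQ_j(S^{-k}y)\|\le\Lambda\|y\|,\qquad |r^{2k}q_j(S^{-k}y)|\le\tfrac\Lambda2\|y\|^2.$$

In particular, $T_j$ is continuous at $0$, and is a gradient on the whole space in the marked case. The product rule and (3.2) give

$$\Big\|DT_j(y)-\sum_k\chi_k(y)\,O^kDQ_j(S^{-k}y)O^{-k}\Big\|\le\frac{3\Lambda C}{W}.$$

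The sum on the left belongs to $\lambda'\mathcal J_j$. Choose $W$ so that $3\Lambda C/W\le(1-\lambda')\varepsilon_0$; for rational data such a $W$ is computable. Then $DT_j(y)\in\mathcal J_j$, and $T\in\mathcal C(\mathbb R^d)$ by Proposition 2.3.

Shifting the index $k$ shows that $T_j(Sy)=ST_j(y)$. At a nonzero $y^i$, only indices $|k|\le k_1$ contribute, by (b). Thus (d) gives $T_{j(i)}(y^i)=u^i$. In the marked case the additional term is $q_j(y^i)\sum_k\nabla\chi_k(y^i)=0$, by (e). If $y^i=0$, then (d) gives $u^i=0$. Now (a) yields $F_T(\xi)=S\xi$, proving the claim.

**Step 4: certificates exist.** Let $r\in(\tau_0,\tau)$ and $r\ne1$. Applying (i) to the scaled classes shows that $\lambda\mapsto\tau(\lambda\mathcal C)$ is continuous on $(0,1]$. For each $n$ we have $c_n(\lambda\mathcal C)\to\|A^n\|$ as $\lambda\downarrow0$. Also $\tau(\lambda\mathcal C)\ge\tau_0$, because $0\in\lambda\mathcal C$. Hence $\tau(\lambda\mathcal C)\to\tau_0$, and

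$$\tau(\lambda\mathcal C)=r\qquad\text{for some }\lambda\in(0,1).$$

By (ii), there is a spiral $(T,U,\xi)$ of radius $r$ with $T\in\lambda\mathcal C(H)$. Let $y^i,u^i$ be the arguments and values in the step from $\xi$. Choose a rational $\lambda'\in(\lambda,1)$, then $W$ as in Step 3, and then $k_0$ satisfying (b).

Let $\mathcal V$ be the finite set of components of $\xi,u^1,\dots,u^m$, and put

$$E=\operatorname{span}\{U^kv:\ v\in\mathcal V,\ |k|\le k_1\}.$$

The operator $U$ maps the span of the vectors with $-k_1\le k<k_1$ isometrically into $E$. Since $E$ is finite-dimensional, this restriction extends to an orthogonal operator $O$ on $E$. Then $O^kv=U^kv$ for $v\in\mathcal V$ and $|k|\le k_1$. In particular, (a) holds.

The compressions $N_j=P_ET_j|_{E^{p_j}}$ form a member of $\lambda\mathcal C(E)$, and they satisfy (d). In the marked case, equivariance of $T_j$ and $\varphi_j(0)=0$ imply $\varphi_j(rUy)=r^2\varphi_j(y)$. Hence $\varphi_j|_E$ satisfies the identities in (e).

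It remains to replace $N_j$ by a polynomial. A mollification of $N_j$ is an average of translates, so its Jacobians lie in $\lambda\mathcal J_j$. Approximate it in $C^1$ by a polynomial on the ball of (c). Then use Lagrange interpolation to restore the values of $N_j$ at $0$ and at the finitely many points in (d). These points are fixed, so the correction is arbitrarily small in $C^1$.

In the marked case, approximate the mollified potential in $C^2$ instead, and restore its values and gradients by Hermite interpolation. Since $\lambda'\mathcal J_j$ contains the $(\lambda'-\lambda)\varepsilon_0$-neighbourhood of $\lambda\mathcal J_j$, condition (c) holds for a sufficiently close approximation. We have obtained a certificate.

Steps 3 and 4 prove the first assertion of (iii). If $\tau_0>0$, a dominant eigenvector of $A$ gives a spiral of radius $\tau_0$ in $\mathbb C=\mathbb R^2$, with $T=0$. This completes (iii).

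**Step 5: proof of (iv).** We describe one search for lower bounds and one for upper bounds.

Let $r>0$ be rational, with $r\ne1$. First test whether $\tau_0\ge r$. If not, enumerate rational $\lambda'$, the integers $d,k_0$, and a bound on the degrees of the $Q_j$. For each choice, the existence of a certificate is a first-order sentence over the reals, and so is decidable. Success proves $\tau\ge r$ by Step 3. By Step 4, the search succeeds whenever $\tau>r$.

For upper bounds, fix a rational $r>0$ and an integer $n$, and put $d=s+mn$. Enumerate the rational points of each $(\mathbb R^d)^{p_j}$, starting with $0$. For $\nu\ge1$, consider the following finite system. Its unknowns are a state $\xi_0$, the arguments and values of $mn$ evaluations, and the values of $T_j$, and of $\varphi_j$ if marked, at the first $\nu$ listed points. Its constraints are:

- the linear equations of $n$ steps, with $\|\xi_0\|\le1$ and $\|\xi_n\|\ge r^n$;
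- $T_j(0)=0$, $\varphi_j(0)=0$, and all applicable inequalities (2.1), (2.2) between listed points;
- the $\Lambda$-Lipschitz inequality between any two argument–value pairs of the same operator, whether listed or belonging to the run.

Feasibility is decidable. If the system is infeasible, then $c_n\le r^n$, and hence $\tau\le r$.

Suppose it is feasible for every $\nu$. Each unknown is bounded independently of $\nu$, so a diagonal subsequence converges. The limiting values extend continuously to some $T\in\mathcal C(\mathbb R^d)$. The last group of constraints makes the limiting run a run for $T$. Thus $c_n\ge r^n$.

If $\tau<r$, then $c_n<r^n$ for some $n$, so enumeration of $n$ and $\nu$ finds an infeasible system. Run both searches in parallel for all permitted rational $r$, starting from the lower bound $0$. Stop when the bounds differ by less than $\varepsilon$. This completes the proof. ∎

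**COROLLARY 3.6.** *For Algorithm 3.1 on a class from Definition 2.1, the following hold.*

(a) *The algorithm converges to $0$ for every $H$, every $T\in\mathcal C(H)$ and every initial state if and only if $\tau<1$. Convergence is then linear, uniformly over the class.*

(b) *If $\tau>1$, some finite-dimensional run diverges exponentially.*

(c) *For rational data, one procedure decides convergence whenever $\tau\ne1$.*

(d) *The rate is locally Hölder continuous, with exponent $1/2$, in the triples.*

*Proof.* Statements (a), (b) and (c) follow from parts (ii), (iii) and (iv) of the theorem. For (d), let the triples of $\mathcal C$ and $\mathcal C'$ differ by at most a small $\delta$, and use the same centres. Convexity in (2.1) and $c<0$ give $\lambda\mathcal C'\subset\mathcal C$ and $\lambda\mathcal C\subset\mathcal C'$ with $1-\lambda=O(\delta)$. Apply (i), where now $\kappa-1=O(\sqrt\delta)$. ∎

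**REMARK 3.7.** By Proposition 3.3, part (iv) computes the worst-case rate of every admissible method for (1.1), with genuine projections and rational data. The spirals themselves may use general proximal maps.

A $\mu$-Lipschitz, relaxed $(\gamma,r)$-cocoercive operator is strongly monotone with modulus $r-\gamma\mu^2$ when this number is positive. This is the only consequence of relaxed cocoercivity used in [2]. The relaxed cocoercive inequality itself has $a<0$ and is not covered by Definition 2.1. For that smaller class, our rate is an upper bound.

We now show that the exception $\tau=1$ in Corollary 3.6(c) cannot be removed. Fix rational numbers $0<\mu<L$, and let $f$ be $L$-smooth and $\mu$-strongly convex. Put

$$q=\frac{L-\mu}{L+\mu},\qquad G(x)=x-\frac{2\nabla f(x)}{L+\mu}.$$

For the current point $x$, define

$$N(w)=\frac{G(x)-G(x+w)}q,\qquad M_a(z,z')=\frac{N(a+z+z')-N(a+z)-N(a+z')+N(a)}2.$$

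The map $G$ is $q$-Lipschitz. Hence $N$ is nonexpansive, $N(0)=0$, and

$$\|M_a(z,z')\|\le\min(\|z\|,\|z'\|).\tag{3.3}$$

**ALGORITHM 3.8.** Fix a rational square matrix $Z$ with absolute row sums at most $1/10$, and a rational vector $b$ with entries in $[0,1/10]$. The state consists of $x,e,\sigma\in H$ and a tuple $w=(w^i)$. Compute

$$t_1=\frac{2e+N(e)+N(-e)}4,\qquad t_2=\frac{3\sigma-4e}5,\qquad t_3=\sigma-w^1,\qquad p^i=(Zw)^i+b_ie,$$

and update by

$$x^+=G(x),\qquad e^+=M_{-10e}\big(M_{10e}(t_2,t_3),t_1\big),\qquad \sigma^+=\frac{3\sigma+4e}5,\qquad (w^i)^+=\frac{p^i+N(p^i)}2.$$

The rest state is $(x^*,0,0,0)$, where $x^*$ minimizes $f$. After translation by $x^*$, this is an instance of Algorithm 3.1.

**THEOREM 3.9.** *Let $v_1=b$ and $v_{k+1}=(Zv_k)_+$, with positive parts taken coordinatewise. On the class of $L$-smooth, $\mu$-strongly convex functions, Algorithm 3.8 has $\tau<1$ if $v_k^1>0$ for some $k$, and $\tau=1$ otherwise. Consequently, it is undecidable whether a rational instance of Algorithm 3.1 converges on this class.*

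*Proof.* Suppose $\tau\ge1$, and take a spiral of radius $\tau$ from Theorem 3.5(ii). Since $G$ is a contraction, $x=0$ along the spiral, so $N$ does not change with time. By (3.3), $\|e^+\|\le\|t_1\|\le\|e\|$. If $e=0$, the updates of $\sigma$ and $w$ are strict contractions, and the whole state must vanish. Thus $e\ne0$ and $\tau=1$.

Dilate so that $\|e_n\|=1$ for all $n\in\mathbb Z$. By (3.3), all three vectors $t_i$ have norm at least $1$. For $t_1$, strict convexity gives

$$N(e_n)=N(-e_n)=e_n.$$

Hence $\|e_n-e_k\|\le\|e_n+e_k\|$, that is, $\langle e_n,e_k\rangle\ge0$ for all $n,k$. Moreover,

$$\sigma_n=\sum_{k\ge1}\beta_ke_{n-k},\qquad \beta_k=\tfrac45\left(\tfrac35\right)^{k-1}.\tag{3.4}$$

Let $\delta=\langle\sigma_n,e_n\rangle\ge0$, which is independent of $n$. From $\|\sigma_{n+1}\|=\|\sigma_n\|$ we get $\|\sigma_n\|^2=1+3\delta/2$. Thus $\|t_2\|^2=1-21\delta/50$, which forces $\delta=0$. By (3.4), the vectors $e_n$ are orthonormal.

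Let $p=\sum_k\pi_ke_k$ with $\sum_k|\pi_k|\le1$. Write the squared nonexpansiveness inequality between $p$ and each of the points $\operatorname{sign}(\pi_k)e_k$ and $0$. Average with the weights $|\pi_k|$ and $1-\sum_k|\pi_k|$. This gives

$$\Big\|N(p)-\sum_k|\pi_k|e_k\Big\|^2\le\Big\|\sum_k|\pi_k|e_k\Big\|^2-\|p\|^2=0.$$

So $(I+N)/2$ takes coordinatewise positive parts of such vectors. Since $\|v_k\|_\infty\le10^{-k}$, it follows that

$$w_n^i=\sum_{k\ge1}v_k^i\,e_{n-k}\tag{3.5}$$

solves the recursion for $w$. That recursion is a contraction in $\max_i\|w^i\|$, so this is its only bounded two-sided solution. Now

$$1\le\|t_3\|^2=\sum_k(\beta_k-v_k^1)^2,\qquad 0\le v_k^1<\beta_k,\qquad \sum_k\beta_k^2=1.$$

Therefore $v_k^1=0$ for all $k$.

Conversely, suppose that $v_k^1=0$ for all $k$. Let $H$ have an orthonormal basis consisting of $e_n$, $n\in\mathbb Z$, and one more vector $e_*$. Define $\sigma_n,w_n$ by (3.4) and (3.5). On the closed unit ball put $\varphi(y)=\frac12\sum_l y_l|y_l|$ and $N(y)=(|y_l|)_l$. Then $t_1=e_n$, and $t_2,t_3$ are unit vectors.

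For each $n$, consider the two quadruples

$$(a,z,z',o)=(10e_n,t_2,t_3,e_*)\quad\text{and}\quad(-10e_n,e_*,e_n,e_{n+1}).$$

For each of them prescribe $N=o/2$ at $a$ and $a+z+z'$, and $N=-o/2$ at $a+z$ and $a+z'$. Put $\varphi=0$ at all four points. Then $M_a(z,z')=o$.

Condition (2.3) holds on the unit ball, because $N$ is a nonexpansive gradient there. It holds within each group of four points, because $z,z',o$ are unit vectors and $o\perp z,z'$. Points in different groups, counting the ball as a group, are at distance $D\ge7$. Since $\|N\|\le1$ and $|\varphi|\le1/2$, condition (2.3) for them follows from $1+D\le(D^2-4)/4$.

Extend $\varphi$ by Proposition 2.4, and set

$$f(x)=\frac{L+\mu}4\|x\|^2+\frac{L-\mu}2\varphi(x).$$

This function belongs to the class, has minimizer $0$, and has the nonconvergent orbit $(0,e_n,\sigma_n,w_n)$. Thus $\tau\ge1$, and the first part gives $\tau=1$.

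Finally, halting is undecidable for counter machines started with zero counters [12]. Encode a configuration by the counter values and by indicators $\iota_l\in\{0,1\}$ of the current instruction. If instruction $l$ tests the counter $z$, its two branches have indicators $(\iota_l-z)_+$ and $\iota_l-(\iota_l-z)_+$. The next configuration is a linear function of the present one and these indicators.

Use two blocks of nonnegative coordinates, active at alternate times. One holds the configuration, and the other holds the configuration together with the numbers $(\iota_l-z)_+$. This gives a recurrence $v_{k+1}=(Zv_k)_+$. Put the indicator of the halting instruction first. Positive rescaling gives the required bounds on $Z$ and $b$ without changing any sign. The machine halts exactly when $v_k^1>0$ for some $k$, and Corollary 3.6(a) completes the proof. ∎

**REMARK 3.10.** We give no bound on the running time of the procedure in Theorem 3.5(iv). The theorem concerns constant coefficients and the worst case over all dimensions. It does not treat variable sequences $\alpha_n$ or a prescribed dimension.
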